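# On the Semidefinite Convexification of Spectral Sets and the Classification of Isometric Hyperbolic Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-dimensional Fan–Theobald–von Neumann (FTvN) systems that are *algebraic*, meaning that their orbits are the fibers of a polynomial map. This class contains the normal decomposition systems and the systems induced by complete isometric hyperbolic polynomials. In every algebraic system, the convex hull of a spectral set is semidefinite representable exactly when the convex hull of its symmetrized spectra is. This fails for general semialgebraic spectral maps. We also classify all complete isometric hyperbolic polynomials into four families, and show that their hyperbolicity cones have semidefinite lifts of size $O(d\log d+\log n)$ in dimension $d\ge2$ and degree $n$. The proofs rely on the published classification of isoparametric submanifolds.

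## 1 Introduction

Let $\mathbb E$ be a finite-dimensional real inner-product space and $\mathcal K\subseteq\mathbb R^n$ a closed convex cone. A *spectral map* is a surjection $\lambda:\mathbb E\to\mathcal K$ with two properties:

- **(P1)** $\langle x,y\rangle\le\langle\lambda(x),\lambda(y)\rangle$ for all $x,y\in\mathbb E$.
- **(P2)** Given $y\in\mathbb E$ and $\mu\in\mathcal K$, equality holds in (P1) for some $x\in\lambda^{-1}(\mu)$.

Such a map defines an FTvN system [Gow19], and its fibers are called *orbits*. Fix $\mathcal C\subseteq\mathbb R^n$ that meets $\mathcal K$, and consider the *spectral set* $\mathcal S:=\lambda^{-1}(\mathcal C)$. Zhao [Zha24, Theorem 3.2] proved the projection formula

$$\operatorname{conv}\mathcal S=\{x:\ \exists\,\mu\in\operatorname{conv}(\mathcal C\cap\mathcal K)\ \text{ s.t. }(x,\mu)\in\mathcal M\},\tag{1.1}$$

where

$$\mathcal M:=\{(x,\mu)\in\mathbb E\times\mathcal K:\ \lambda(x)-\mu\in\mathcal K^\circ\}.$$

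The cone $\mathcal M$ is convex, but it is still defined through $\lambda$. To use (1.1) in conic optimization, one needs a conic description of $\mathcal M$. We call a set *semidefinite representable* (SDR) if it is a projection of the solution set of finitely many linear matrix inequalities (LMIs). The *size* of such a lift is the sum of the orders of the LMIs. Linear equations are not counted.

Two general families of systems motivate the FTvN framework.

- **(E1)** In a *normal decomposition system* [Lew96], the orbits of $\lambda$ are those of a compact group of isometries.
- **(E2)** Let $p$ be a homogeneous polynomial of degree $n$ with $p(e)=1$. It is *hyperbolic* if $s\mapsto p(se-x)$ always has real roots $\lambda_1(x)\ge\dots\ge\lambda_n(x)$. It is *complete* if $\lambda(x)=0$ forces $x=0$. It is *isometric* if for all $x$ and all $\mu\in\operatorname{ran}\lambda$, some $y$ satisfies $\lambda(y)=\mu$ and $\lambda(x+y)=\lambda(x)+\mu$. Under these three conditions, $\lambda$ is a spectral map for the Euclidean norm $\|x\|:=\|\lambda(x)\|_2$ [Bau01, Gow19].

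**Definition 1.1.** A spectral map is *algebraic* if there is a polynomial map $f:\mathbb E\to\mathbb R^N$ such that $f(x)=f(y)$ if and only if $\lambda(x)=\lambda(y)$.

Both families are algebraic. In (E1), take generators of the invariant ring. In (E2), take the coefficients of $p(se-x)$.

### 1.1 Existing Results

For eigenvalues and singular values of matrices, lifts of $\mathcal M$ go back to Ben-Tal and Nemirovski [BN01]; see also [SS20]. For polar representations, Kobert and Scheiderer [KS22] showed that convex hulls of orbits are spectrahedra. Bettiol, Kummer and Mendes [BKM25] proved that semidefinite representability transfers between such a representation and its section. These are the closest earlier results, and both need a group action. Within (E1), Larotonda and Tam [LT26] recently proved that a reduced system always exists.

Much less is known about (E2). The isometric property was introduced in 2001, and Gowda and Jeong [GJ23, Example 4.8] note that they know no characterization of it. Hyperbolicity alone cannot be expected to give a lift of $\mathcal M$, since a recent preprint [OAI26] shows that some hyperbolicity cones are not SDR.

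### 1.2 Main Contributions

- **(a)** We prove that $\mathcal M$ is SDR in every algebraic system, and determine exactly when $\operatorname{conv}\mathcal S$ is SDR (Theorem 3.1). No group action is assumed. The word "algebraic" cannot be weakened to "semialgebraic" (Example 3.1).
- **(b)** We classify all complete isometric hyperbolic polynomials (Theorem 4.1).
- **(c)** For these polynomials, we bound the sizes of lifts of $\mathcal M$ and of the hyperbolicity cone (Corollary 4.1).

Our approach is to show that the components of generic orbits are isoparametric submanifolds. The link between these submanifolds and Schur–Horn convexity is due to Terng [Ter86].

### 1.3 Notation

We write $\mathbb V:=\operatorname{span}\mathcal K$ and $r:=\dim\mathbb V$, and take the interior of $\mathcal K$ in $\mathbb V$. The vector $u^\downarrow$ is the non-increasing rearrangement of $u$, and $T_k$ is the Chebyshev polynomial of degree $k$. The groups $S_j$, $B_j$ and $D_j$ act on $\mathbb R^j$ by permutations, signed permutations, and signed permutations with an even number of sign changes. Reflection groups may be trivial or have fixed vectors.

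## 2 Preliminaries

A spectral map is continuous and preserves norms [Gow19].

Let $W$ be a finite reflection group with closed chamber $\mathcal K$. Its *chamber map* $\gamma$ sends $u$ to the unique point of $Wu\cap\mathcal K$. This is a spectral map, and for $\mu\in\mathcal K$ we have the standard equivalences

$$u\in\operatorname{conv}W\mu\iff\gamma(u)-\mu\in\mathcal K^\circ\iff wu-\mu\in\mathcal K^\circ\ \ \forall\,w\in W.\tag{2.1}$$

A submanifold of $\mathbb E$ is *isoparametric* if its normal bundle is flat and the shape operator of each parallel normal field has constant eigenvalues. We use three published results.

**Fact 2.1** ([Ter85], [PT88, Chapter 6]). Let $M$ be a compact connected isoparametric submanifold lying in a sphere centered at $0$. Let $\{\xi_u:u\in\mathbb V\}$ be its space of parallel normal fields, and put $M_u:=\xi_u(M)$.

(i) The sets $M_u$ cover $\mathbb E$. There is a finite reflection group $W_0$ on $\mathbb V$ such that $M_u=M_{u'}$ if $u'\in W_0u$, and $M_u\cap M_{u'}=\emptyset$ otherwise.

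Given a closed chamber $\mathcal K_0$ of $W_0$, we can therefore define the *isoparametric map* $\lambda^0:\mathbb E\to\mathcal K_0$ by $x\in M_{\lambda^0(x)}$.

(ii) Split $\mathbb V$ into the fixed space of $W_0$ and its irreducible parts. There is a matching orthogonal splitting of $\mathbb E$. Under it, $\lambda^0$ is the product of a linear isometry onto the fixed space and irreducible isoparametric maps $\lambda^i:\mathbb E_i\to\mathcal K_i$, with groups $W_i$.

We call $\dim\mathcal K_i$ the *rank* of a factor. A *Cartan–Münzner polynomial* is a form $F\ne\pm\|y\|^g$ of degree $g\in\{1,2,3,4,6\}$, on a Euclidean space of dimension at least two, such that

$$\|\nabla F\|^2=g^2\|y\|^{2g-2},\qquad \Delta F=c\|y\|^{g-2}$$

for a constant $c$. Every point lies in a plane, isometric to $\mathbb C$, on which $F=\operatorname{Re}z^g$ [Mün80].

An *s-representation* is the isotropy representation on $\mathfrak p$ of a Cartan decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak p$. Its isoparametric map sends $x$ to the point of its orbit in a closed Weyl chamber.

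**Fact 2.2.** The irreducible factors are as follows.

(i) In rank one, $\lambda^i(y)=\|y\|$.

(ii) In rank two, $W_i$ is dihedral of order $2g$ with $g\in\{3,4,6\}$. If $\theta$ is the angle between $\lambda^i(y)$ and a fixed wall, then $\|y\|^g\cos g\theta$ is a Cartan–Münzner polynomial [Mün80]. If $g=3$, the factor is the space of traceless Hermitian $3\times3$ matrices over $\mathbb R,\mathbb C,\mathbb H$ or $\mathbb O$ [Car39].

(iii) A factor of rank two is an s-representation or is of *Clifford type* [DN85, Miy13, CCJ07, Chi20]. The latter means that $g=4$ and, for one of the two walls,

$$\|y\|^4\cos4\theta=\|y\|^4-2\|\pi(y)\|^2,\qquad\pi(y):=(y^\top P_jy)_{j=0}^{\ell}.\tag{2.2}$$

Here $\ell\ge1$, and the $P_j$ are symmetric matrices with $P_iP_j+P_jP_i=2\delta_{ij}I$. Infinitely many factors of Clifford type do not come from any group action [FKM81].

(iv) A factor of rank at least three is an s-representation [Tho91].

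**Fact 2.3** (see [Hel78, Chapter X] and [KS22]). Irreducible s-representations have the following properties.

(i) Each extreme ray of the chamber has a generator $\omega$ for which $\langle\omega,\lambda^i(y)\rangle$ is the largest eigenvalue of a symmetric matrix depending linearly on $y$.

(ii) With finitely many exceptions, those of rank at least two belong to one of two lists:

- **(H)** Traceless Hermitian matrices over $\mathbb R,\mathbb C$ or $\mathbb H$. Here $\lambda^i$ lists the eigenvalues.
- **(M)** Rectangular matrices over $\mathbb R,\mathbb C$ or $\mathbb H$; real or complex skew-symmetric matrices; complex symmetric matrices; quaternionic skew-Hermitian matrices. Here the group is $B_j$ or $D_j$, and $|\lambda^i|^\downarrow$ lists the singular values. For skew-symmetric matrices, each pair of equal singular values is listed once, and a forced zero is omitted.

(iii) In rank at least three, the group is a symmetric group only for the spaces in (H). It is $B_j$ or $D_j$ only for the spaces in (M), the complexified Albert algebra ($B_3$), and the traceless Hermitian $4\times4$ quaternionic matrices ($D_3$). For symmetric groups and for $D_j$ with $j\ge3$, every linear isometry of the chamber is induced by a linear isometry of the space.

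## 3 First Main Result

**Theorem 3.1.** *Let $\lambda:\mathbb E\to\mathcal K$ be an algebraic spectral map. Then $\mathcal K$ is a closed chamber of a finite reflection group $W$ on $\mathbb V$, and $\mathcal M$ is SDR. Moreover, for every $\mathcal C$ that meets $\mathcal K$,*

$$\operatorname{conv}\lambda^{-1}(\mathcal C)\ \text{ is SDR}\iff\operatorname{conv}W(\mathcal C\cap\mathcal K)\ \text{ is SDR}.$$

*Both conditions hold if $\operatorname{conv}(\mathcal C\cap\mathcal K)$ is SDR.*

We first show that the hypothesis is needed.

**Example 3.1.** Let $\mathcal D$ be a closed convex semialgebraic cone that is not SDR, such as the cone of nonnegative ternary sextics [Sch18]. Put $\mathcal Q:=\mathbb R\times\mathcal D\times\{0\}$, so that $\mathcal Q^\circ=\{0\}\times\mathcal D^\circ\times\mathbb R$. Using metric projections, define the semialgebraic map

$$\lambda(x):=\big(\|\Pi_{\mathcal Q}x\|,\ \|\Pi_{\mathcal Q^\circ}x\|\big)\in\mathbb R^2_+.$$

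Moreau's decomposition and the Cauchy–Schwarz inequality give (P1).

For (P2), write $y=\lambda_1(y)u_1+\lambda_2(y)u_2$ with orthogonal unit vectors $u_1\in\mathcal Q$ and $u_2\in\mathcal Q^\circ$. If a coefficient vanishes, take $u_1=(1,0,0)$ or $u_2=(0,0,1)$, respectively. Then $x=\mu_1u_1+\mu_2u_2$ is the required point.

For the ray $\mathcal C=\mathbb R_+\times\{0\}$ we get $\operatorname{conv}\mathcal S=\mathcal Q$, which is not SDR.

### 3.1 The Structure of Algebraic Systems

A *frame* is a linear isometric embedding $\phi:\mathbb V\to\mathbb E$ with $\lambda(\phi\mu)=\mu$ for all $\mu\in\mathcal K$.

**Lemma 3.1.** *Let $\lambda$ be any spectral map, and let $\lambda(x)\in\operatorname{int}\mathcal K$. Then $\lambda$ is differentiable at $x$, and $\phi_x:=(d\lambda_x)^\top$ is the unique frame that sends $\lambda(x)$ to $x$.*

*Proof.* For $\nu\in\mathcal K$, (P1) and (P2) say that $h_\nu:=\langle\nu,\lambda(\cdot)\rangle$ is the support function of the compact set $\lambda^{-1}(\nu)$. Put $\mu:=\lambda(x)$. The orbit of $x$ lies on a sphere centered at $0$, so $\partial h_\mu(x)=\{x\}$.

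Given $\nu\in\mathcal K$, choose $\varepsilon>0$ with $\mu-\varepsilon\nu\in\mathcal K$. Since

$$\partial h_\mu(x)=\varepsilon\,\partial h_\nu(x)+\partial h_{\mu-\varepsilon\nu}(x),$$

the set $\partial h_\nu(x)$ is a singleton. Thus $h_\nu$ is differentiable at $x$, and its gradient is the unique maximizer of $\langle x,\cdot\rangle$ on $\lambda^{-1}(\nu)$.

As $\mathcal K$ spans $\mathbb V$, the map $\lambda$ is differentiable at $x$, and this maximizer is $\phi_x\nu$. The linear map $\phi_x$ preserves norms on $\mathcal K$, hence on $\mathbb V$. So it is a frame, and $\phi_x\mu=x$. For any frame $\phi$ with $\phi\mu=x$, the point $\phi\nu$ is also a maximizer, so $\phi=\phi_x$. ∎

**Proposition 3.1.** *Let $\lambda$ be algebraic.*

*(i) The cone $\mathcal K$ is a closed chamber of a finite reflection group $W$. Its chamber map $\gamma$ satisfies $\lambda\circ\phi=\gamma$ for every frame $\phi$.*

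*(ii) We have $\lambda=\gamma\circ\lambda^0$ for an isoparametric map $\lambda^0$ whose group $W_0$ is contained in $W$.*

*Proof.* Let $f$ be as in Definition 1.1. For a frame $\phi$, the restriction of $f\circ\phi$ to $\mathcal K$ does not depend on $\phi$. Hence neither does the polynomial map $\bar f:=f\circ\phi$ on $\mathbb V$.

We have $f=\bar f\circ\lambda$, and $\bar f$ is injective on $\mathcal K$. By the constant rank theorem, the Zariski open set

$$\mathbb V_*:=\{u\in\mathbb V:\operatorname{rank}d\bar f_u=r\}$$

is nonempty. Define $W:=\{w\in O(\mathbb V):\bar f\circ w=\bar f\}$. If $\phi$ is a frame and $w\in W$, then $\phi w$ is also a frame.

*Step 1: the translates $w\mathcal K$ cover $\mathbb V_*$.* Fix a frame $\phi$ and $u\in\mathbb V_*$, and put $x:=\phi u$. Since $\bar f\circ\lambda\circ\phi=\bar f$, the continuous map $\lambda\circ\phi$ is injective near $u$. Invariance of domain gives $\lambda(x)\in\operatorname{int}\mathcal K$.

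Now $df_x=d\bar f_{\lambda(x)}\phi_x^\top$, while $df_x\phi=d\bar f_u$ has rank $r$. Therefore $\ker df_x=\phi_x(\mathbb V)^\perp$.

On the other hand, by Lemma 3.1, $df_{\phi v}$ vanishes on $\phi(\mathbb V)^\perp$ for all $v\in\operatorname{int}\mathcal K$. This is a polynomial identity in $v$, so it also holds for $v=u$. It follows that $\phi_x(\mathbb V)=\phi(\mathbb V)$. Thus $\phi_x=\phi w$ for some $w\in O(\mathbb V)$. Then $w\in W$ and $u=w\lambda(x)$.

*Step 2: proof of (i).* If both $\mu$ and $w\mu$ lie in $\mathcal K$, then $w\mu=\mu$, because $\bar f$ is injective on $\mathcal K$. So distinct elements of $W$ send $\operatorname{int}\mathcal K$ to disjoint cones. Comparing volumes in the unit ball shows that $W$ is finite. By Step 1, $W\mathcal K=\mathbb V$.

Let $W'$ be generated by the reflections in $W$. No mirror meets $\operatorname{int}\mathcal K$, so $\operatorname{int}\mathcal K$ lies in an open chamber $D$ of $W'$. A boundary point of $\mathcal K$ lies in $w\mathcal K$ for some $w\ne1$, and is therefore fixed by $w$. If that point is in $D$, then $w$ is not a reflection.

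Thus $D\cap\partial\mathcal K$ lies in finitely many subspaces of codimension at least two. These cannot separate $D$, so $\mathcal K=\operatorname{cl}D$. The $W'$-translates of $\mathcal K$ then cover $\mathbb V$, which forces $W=W'$. Finally, $\lambda(\phi w\mu)=\mu$ for $\mu\in\mathcal K$, so $\lambda\circ\phi=\gamma$.

*Step 3: a generic orbit has flat normal bundle.* The map $\lambda$ is real analytic near every $x$ with $\lambda(x)\in\mathbb V_*\cap\operatorname{int}\mathcal K$. Indeed, it is continuous, and we can locally invert $r$ components of $\bar f$ in the identity $f=\bar f\circ\lambda$.

Fix $\rho\in\mathbb V_*\cap\operatorname{int}\mathcal K$ and a component $M$ of $\lambda^{-1}(\rho)$. By Lemma 3.1, $M$ is a compact analytic submanifold with normal spaces $\phi_x(\mathbb V)$. Put $\xi_u(x):=\phi_xu$.

For $\mu,\nu\in\mathcal K$, (P1) shows that $x'\mapsto\langle\xi_\mu(x'),\xi_\nu(x)\rangle$ is maximal at $x'=x$. Hence $d\xi_\mu$ is tangent to $M$. By linearity, all the fields $\xi_u$ are parallel.

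*Step 4: $M$ is isoparametric.* By the Ricci equation, the symmetric operators $d\xi_u$ on a given tangent space commute. Their joint eigenvalues are linear forms $\eta$ in $u$. Since $\xi_\rho(x)=x$, each satisfies $\eta(\rho)=1$.

Let $u\in\mathbb V_*$, and write $u=w\mu$ with $\mu\in\mathbb V_*\cap\operatorname{int}\mathcal K$. For $y=\xi_u(x)$, the uniqueness in Lemma 3.1 gives $\phi_y=\phi_xw$. So $\xi_u$ has the smooth left inverse $y\mapsto\phi_yw^{-1}\rho$, and therefore $\eta(u)\ne0$.

Consequently, $\ker\eta$ lies in the proper algebraic set $\mathbb V\setminus\mathbb V_*$, which contains only finitely many hyperplanes. Together with $\eta(\rho)=1$, this leaves finitely many possible forms $\eta$. By continuity, the eigenvalues of $d\xi_u$ are constant on $M$.

Now apply Fact 2.1. By (i), $\lambda$ equals $\gamma(u)$ on $M_u$. Hence $\lambda=\gamma\circ\lambda^0$, and $\gamma$ is $W_0$-invariant. Since $\bar f=\bar f\circ\gamma$, we get $W_0\subseteq W$. ∎

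### 3.2 Proof of Theorem 3.1

Factors of Clifford type need a construction that does not use a group. Part (ii) below is modeled on the usual variational formula for the nuclear norm.

**Lemma 3.2.** *In the setting of (2.2), write $\lambda^i(y)=(a,b):=\|y\|(\cos\theta,\sin\theta)$ with $0\le\theta\le\pi/4$.*

*(i) The sum $a+b$ is the operator norm of the matrix $[\,y\ \ P_0y\ \cdots\ P_\ell y\,]$.*

*(ii) We have $a\le t$ if and only if there exist $s,\tau\in\mathbb R$ and $z\in\mathbb R^{\ell+1}$ with*

$$\begin{pmatrix}\tau I+\sum_jz_jP_j&y\\ y^\top&s\end{pmatrix}\succeq0,\qquad s+2\tau\le2\sqrt2\,t.\tag{3.1}$$

*Proof.* By (2.2), $\|\pi(y)\|=\|y\|^2\sin2\theta=2ab$. Therefore

$$(a\pm b)^2=\|y\|^2\pm\|\pi(y)\|.\tag{3.2}$$

The Gram matrix of the columns in (i) is

$$\begin{pmatrix}\|y\|^2&\pi(y)^\top\\ \pi(y)&\|y\|^2I\end{pmatrix}.$$

Its largest eigenvalue is $\|y\|^2+\|\pi(y)\|$, which proves (i).

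For (ii), write $z=\|z\|c$ with $\|c\|=1$. The matrix $P:=\sum_jc_jP_j$ is a symmetric involution. It anticommutes with an invertible matrix, so both $1$ and $-1$ are eigenvalues. Put

$$y_\pm:=\tfrac12(I\pm P)y,\qquad \tau_\pm:=\tau\pm\|z\|.$$

The LMI in (3.1) says that $\tau_\pm\ge0$ and

$$s\ge\|y_+\|^2/\tau_++\|y_-\|^2/\tau_-,$$

where $0/0:=0$ and a positive number divided by $0$ is $+\infty$. Since $2\|y_\pm\|^2=\|y\|^2\pm\langle c,\pi(y)\rangle$, it implies

$$\begin{aligned}s+2\tau&\ge2\big(\|y_+\|+\|y_-\|\big)\\&\ge\sqrt2\Big(\sqrt{\|y\|^2+\|\pi(y)\|}+\sqrt{\|y\|^2-\|\pi(y)\|}\Big)=2\sqrt2\,a.\end{aligned}$$

The second inequality uses concavity of the square root, and the equality uses (3.2). All the bounds are attained by choosing $\langle c,\pi(y)\rangle=\|\pi(y)\|$, $\tau_\pm=\|y_\pm\|$ and $s=\|y_+\|+\|y_-\|$. ∎

*Proof of Theorem 3.1.* Take $W$, $W_0$ and $\lambda^0$ from Proposition 3.1, and define

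$$\mathcal M_0:=\{(x,\nu):\ \nu\in\mathcal K_0,\ \lambda^0(x)\in\operatorname{conv}W_0\nu\}.$$

For $\mu\in\mathcal K$, (2.1) shows that $(x,\mu)\in\mathcal M$ if and only if $\lambda^0(x)\in\operatorname{conv}W\mu$. The set $\operatorname{conv}W\mu$ is convex and $W_0$-invariant, so

$$\mathcal M=\{(x,\mu):\ \mu\in\mathcal K,\ \exists\,\nu\in\operatorname{conv}W\mu\ \text{ s.t. }(x,\nu)\in\mathcal M_0\}.\tag{3.3}$$

By (2.1), the conditions $\mu\in\mathcal K$ and $\nu\in\operatorname{conv}W\mu$ define a polyhedral cone in $(\nu,\mu)$.

By Fact 2.1(ii), $\mathcal M_0$ is the product of a linear subspace and the cones

$$\mathcal M_i:=\{(y,\nu):\ \nu\in\mathcal K_i,\ \langle\omega,\lambda^i(y)\rangle\le\langle\omega,\nu\rangle\ \ \forall\,\omega\},$$

where $\omega$ runs over generators of the extreme rays of $\mathcal K_i$. Fact 2.2 leaves three cases.

- In rank one, $\mathcal M_i$ is a second-order cone.
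- For an s-representation, each inequality is an LMI by Fact 2.3(i).
- For Clifford type, the inequalities are $a\le\nu_1$ and $a+b\le\nu_1+\nu_2$. They are SDR by Lemma 3.2.

Hence $\mathcal M$ is SDR. By (1.1), $\operatorname{conv}\mathcal S$ is SDR whenever $\operatorname{conv}(\mathcal C\cap\mathcal K)$ is.

Finally, put $\mathcal D:=\operatorname{conv}W(\mathcal C\cap\mathcal K)$ and $\mathcal B:=\operatorname{conv}(\mathcal C\cap\mathcal K)+\mathcal K^\circ$. Applying (1.1) to $\lambda$ and to $\gamma$ gives

$$\operatorname{conv}\mathcal S=\lambda^{-1}(\mathcal B),\qquad\mathcal D=\gamma^{-1}(\mathcal B).$$

Thus $\mathcal D=\phi^{-1}(\operatorname{conv}\mathcal S)$ for any frame $\phi$, and $\mathcal D$ is SDR if $\operatorname{conv}\mathcal S$ is.

Conversely, $\mathcal D\cap\mathcal K=\mathcal B\cap\mathcal K$, so $\operatorname{conv}\mathcal S=\lambda^{-1}(\mathcal D)=\operatorname{conv}\lambda^{-1}(\mathcal D)$. If $\mathcal D$ is SDR, then (1.1), with $\mathcal D$ in place of $\mathcal C$, represents this set. ∎

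## 4 Second Main Result

We now turn to (E2). Two kinds of building blocks appear in the classification.

**Definition 4.1 (Angular form).** An *angular form of degree $k$* is a polynomial

$$G(y)=\pm\|y\|^k\,T_{k/g}\big(F(y)/\|y\|^g\big),$$

where $F$ is a Cartan–Münzner polynomial whose degree $g$ divides $k$.

The parity of $T_{k/g}$ ensures that $G$ is a polynomial. By the corresponding property of $F$, every point lies in a plane, isometric to $\mathbb C$, on which $G=\operatorname{Re}z^k$.

**Definition 4.2 (Singular-value space).** A *singular-value space* is one of the following spaces, together with the indicated list $\sigma(y)$.

| Space | Entries of $\sigma(y)$ |
|---|---|
| A simple Euclidean Jordan algebra | The absolute values of the eigenvalues |
| A matrix space in list (M), of any rank | The singular values |
| A Euclidean space with an angular quartic $G$ | $\sigma_1\ge\sigma_2\ge0$, with $\sigma_1^2+\sigma_2^2=\lVert y\rVert^2$ and $8\sigma_1^2\sigma_2^2=\lVert y\rVert^4-G(y)$ |
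| The complexified Albert algebra | Its three singular values |
| Traceless Hermitian $4\times4$ quaternionic matrices | $\lvert\kappa_1+\kappa_j\rvert$ for $j=2,3,4$, where the $\kappa_i$ are the eigenvalues |

**Theorem 4.1.** *Let $p$ be a nonconstant homogeneous polynomial on $\mathbb E$ with $p(e)=1$. Then $p$ is hyperbolic with respect to $e$, complete and isometric if and only if a linear change of variables brings $(p,e)$ to one of the following forms. Throughout, $m\ge1$ and $b\ge0$ are integers.*

**(J)** *The space $\mathbb E$ is a Euclidean Jordan algebra with unit $e$, and $p=\det^m$.*

*In the remaining cases, $\mathbb E=\mathbb R\times\mathbb U$ for a nonzero Euclidean space $\mathbb U$, and $e=(1,0)$.*

**(R)** *For some $a_1,\dots,a_m>0$,*
$$p(t,y)=t^b\prod_{i=1}^m\big(t^2-a_i^2\|y\|^2\big).$$

**(S)** *The space $\mathbb U$ is a direct sum of singular-value spaces, $\sigma(y)$ joins the lists of its components, and*
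$$p(t,y)=t^b\prod_i\big(t^2-\sigma_i(y)^2\big)^m.$$

**(A)** *For an angular form $G$ of degree $k\ge3$, with $b=0$ if $k$ is odd,*
$$p(t,y)=t^b\Big(2^{1-k}\big(\|y\|^kT_k(t/\|y\|)-G(y)\big)\Big)^m.$$

The families overlap in low rank.

**Corollary 4.1.** *Let $p$ be a complete isometric hyperbolic polynomial of degree $n$ on a space of dimension $d$, and let $r=\dim\mathbb V\le d$.*

*(i) The cone $\mathcal M$ and the hyperbolicity cone $\{x:\lambda_n(x)\ge0\}$ have lifts of size $O(d+r\log r+\log n)$, with an absolute implied constant.*

*(ii) A lift of $\operatorname{conv}(\mathcal C\cap\mathcal K)$ of size $L$ gives a lift of $\operatorname{conv}\mathcal S$ of size $L+O(d+r\log r+\log n)$.*

**Example 4.1.** Take a factor of Clifford type, and let

$$p(t,y)=t^4-\|y\|^2t^2+\tfrac14\sum_{j=0}^\ell(y^\top P_jy)^2.$$

This polynomial is of type (S). In the notation of Lemma 3.2, its eigenvalues are $t\pm a$ and $t\pm b$. Its hyperbolicity cone is therefore $\{a\le t\}$, and (3.1) is an explicit lift. When the factor comes from no group action, the results of [KS22, BKM25] do not apply to this system.

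**Remark 4.1.** We do not determine whether the cones in Example 4.1 are always spectrahedra, that is, whether the auxiliary variables can be removed. Theorem 4.1 does not use Fact 2.2(iii), whereas Theorem 3.1 and Corollary 4.1 do.

### 4.1 A Lemma on Point Configurations

The eigenvalues will give rise to a configuration of the following kind.

**Lemma 4.1.** *Let $q\ge2$, and let $\Omega\subset\mathbb R^q$ be a finite set whose affine hull is $\mathbb R^q$. Suppose that a finite reflection group $W$ preserves $\Omega$, and that $(a-a')^\perp$ is a mirror of $W$ for all distinct $a,a'\in\Omega$. Then $\Omega\setminus\{0\}$ is a single $W$-orbit, and it is the vertex set of one of the following:*

- *a regular $k$-gon with $k\ge3$, where $q=2$ and $W$ is dihedral of order $2k$;*
- *a regular simplex, where $W=S_{q+1}$;*
- *a regular cross-polytope, where $W=B_q$.*

*If $0\in\Omega$, then $\Omega=-\Omega$.*

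*Proof.* The differences of points of $\Omega$ span $\mathbb R^q$, so $W$ fixes no nonzero vector. Let $\Omega^*$ be the set of points of $\Omega$ of maximal norm, and call the other points *inner*.

*Step 1: the only possible inner point is $0$.* Let $c$ be inner and $a\in\Omega^*$. Reflection in $(a-c)^\perp$ sends $a$ to the other endpoint of the chord through $a$ and $c$ in the circumscribed ball. So the involution $\iota_c$ of the sphere that swaps the endpoints of chords through $c$ preserves $\Omega^*$.

View the ball as the Klein model of hyperbolic space. Then $\iota_c$ is the boundary map of the point reflection in $c$. If $c\ne c'$ are both inner, $\iota_c\iota_{c'}$ is a nontrivial translation along the line $cc'$. Its only finite orbits on the sphere are the two ends of that line.

Thus $\Omega^*$ would consist of these two ends, and every inner point would lie on the chord between them. This contradicts $q\ge2$. So there is at most one inner point. It is fixed by $W$, and hence equals $0$.

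*Step 2: the orbit is a chain.* Any two points of $\Omega^*$ are swapped by a reflection in $W$. Hence $\Omega^*=Wa$, with $a$ in the closed fundamental chamber. Moreover, $a'\mapsto(a-a')^\perp$ is a bijection from $\Omega^*\setminus\{a\}$ onto the mirrors that do not contain $a$. If there are $N$ such mirrors, then

$$|\Omega^*|=N+1.\tag{4.1}$$

Normalize the roots to unit length. Define the *level* of $v\in\Omega^*$ as the number of positive roots $\beta$ with $\langle\beta,v\rangle<0$. If $\alpha$ is a simple root with $\langle\alpha,v\rangle>0$, its reflection raises the level by one. Repeating this operation from $a$ produces points of levels $0,1,\dots,N$.

By (4.1), each level contains exactly one point. Hence

$$\text{each }v\in\Omega^*\text{ has positive inner product with at most one simple root.}\tag{4.2}$$

*Step 3: the Coxeter diagram.* By (4.2), $a_0:=a$ is orthogonal to all simple roots but one, say $\alpha_1$. Inductively, let $a_j$ be the reflection of $a_{j-1}$ in $\alpha_j^\perp$. Then

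$$a_j=a-\sum_{i\le j}c_i\alpha_i,\qquad c_i>0.$$

A further simple root has positive inner product with $a_j$ exactly when it is joined to one of $\alpha_1,\dots,\alpha_j$. By (4.2), there is at most one such root, which we call $\alpha_{j+1}$.

It follows that the component of $\alpha_1$ in the diagram is a path starting at $\alpha_1$. There is no other component, since its roots would be orthogonal to $\Omega$.

Let $k$ be the label of the edge joining $\alpha_{j-1}$ to $\alpha_j$. Since $\langle\alpha_j,a_{j-2}\rangle=0$, two reflections give

$$\langle\alpha_{j-1},a_j\rangle=\big(4\cos^2(\pi/k)-1\big)\langle\alpha_{j-1},a_{j-2}\rangle.$$

This is positive if $k\ge4$, and then (4.2) forces $j=q$. So only the last edge can have a label greater than three.

For $q=2$, we obtain a regular polygon. For $q\ge3$, the finite Coxeter diagrams of this shape are $A_q$, $B_q$, $H_3$ and $H_4$. The first two give the simplex and the cross-polytope. For $H_3$ and $H_4$, the pair $(|\Omega^*|,N)$ equals $(12,10)$ and $(120,45)$, respectively. Both contradict (4.1).

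Finally, if $0\in\Omega$, then $v^\perp$ is a mirror for every $v\in\Omega^*$. Thus $-v\in\Omega$. ∎

### 4.2 Proof of Theorem 4.1

**Necessity.** Apply Proposition 3.1. For any frame $\phi$, the identity

$$p(se-\phi u)=\prod_{i=1}^n(s-u_i)\tag{4.3}$$

holds for $u\in\mathcal K$, and hence for all $u\in\mathbb V$.

Since $\phi w$ is also a frame, unique factorization shows that each $w\in W$ permutes the coordinate forms $u\mapsto u_i$ on $\mathbb V$, respecting multiplicities. These forms are ordered on $\mathcal K$, and so have a fixed order on each chamber. Therefore every nonzero form $u_i-u_j$ vanishes on a mirror.

The vector $\mathbf 1=\lambda(e)$ is fixed by $W$, and completeness gives $\lambda^{-1}(\mathbf 1)=\{e\}$. Write

$$\mathbb V=\mathbb R\mathbf 1\oplus\mathbb V',\qquad\mathbb E=\mathbb Re\oplus\mathbb U$$

as orthogonal sums, and put $q:=\dim\mathbb V'$. For $u=t\mathbf 1+u'$, we have $u_i=t+\langle\omega_i,u'\rangle$ for certain vectors $\omega_i\in\mathbb V'$. These vectors span $\mathbb V'$ and sum to zero, so their affine hull is $\mathbb V'$. By Proposition 3.1(ii) and Fact 2.1(ii),

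$$p(te+y)=\prod_{i=1}^n\big(t+\langle\omega_i,\lambda^0(y)\rangle\big),\qquad y\in\mathbb U.\tag{4.4}$$

If $q\ge2$, Lemma 4.1 applies to $\Omega:=\{\omega_1,\dots,\omega_n\}$. All its nonzero points then have a common multiplicity $m$. Let $b$ be the multiplicity of $0$. Below, we rescale the inner products when convenient.

*Case 1: $q\le1$.* If $q=0$, then $\mathbb E=\mathbb Re$, and $p$ has type (J). If $q=1$, then $W$ acts on $\mathbb V'$ by $\pm1$, so the multiset of the $\omega_i$ is symmetric. Since $|\lambda^0(y)|=\|y\|$, equation (4.4) has type (R).

*Case 2: $q=2$.* Identify $\mathbb V'$ with $\mathbb C$ so that $\Omega\setminus\{0\}$ consists of the negatives of the $k$-th roots of unity. We claim that

$$G(y):=\operatorname{Re}\big(\lambda^0(y)^k\big)$$

is an angular form.

If $W_0$ is trivial, then $\mathbb U$ is a plane, and the claim holds with a linear $F$. Otherwise $W_0$ is dihedral of order $2g$ with $g\mid k$. Let $\theta$ be the angle of $\lambda^0(y)$ from a wall of $W_0$. Then $F:=\|y\|^g\cos g\theta$ is a Cartan–Münzner polynomial. Indeed, by Facts 2.1 and 2.2, it is a unit linear form if $g=1$, equals $\|y_1\|^2-\|y_2\|^2$ if $g=2$, and is given by Fact 2.2(ii) otherwise. The wall has argument in $(\pi/k)\mathbb Z$, so $G=\pm\|y\|^k\cos k\theta$. This proves the claim.

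The identity

$$\prod_{j=0}^{k-1}\Big(t-\operatorname{Re}\big(e^{2\pi \mathrm{i}j/k}z\big)\Big)=2^{1-k}\Big(|z|^kT_k(t/|z|)-\operatorname{Re}z^k\Big)\tag{4.5}$$

now turns (4.4) into type (A). For odd $k$, the polygon is not centrally symmetric, so $b=0$ by Lemma 4.1.

*Case 3: $q\ge3$, with a simplex.* Here $b=0$. The $r=q+1$ distinct forms $u_i$ are coordinates on $\mathbb V$, in which $W=S_r$. The subgroup $W_0$ is generated by transpositions, so it is the product of the symmetric groups of the blocks of a partition.

By Fact 2.1(ii), a block of size $j$ corresponds to a summand of $\mathbb E$. This summand consists of a line and, if $j\ge2$, an irreducible factor with group $S_j$. By Facts 2.2 and 2.3, it is $\mathbb R$ for $j=1$, a spin factor for $j=2$, and a Jordan algebra of Hermitian $j\times j$ matrices for $j\ge3$.

In each case, the corresponding part of $\lambda^0$ is the eigenvalue map, up to a linear change of variables in the summand. Hence $\mathbb E$ is a Euclidean Jordan algebra and $p=\det^m$. All eigenvalues of $e$ equal one, so $e$ is the unit. This is type (J).

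*Case 4: $q\ge3$, with a cross-polytope.* Identify $\mathbb V'$ with $\mathbb R^q$ so that $W=B_q$. Then (4.4) reads

$$p(te+y)=t^b\prod_{i=1}^q\big(t^2-\lambda^0_i(y)^2\big)^m.$$

Join two coordinates if a reflection in $W_0$ swaps them up to sign. On a connected block of size $j$, choose a spanning tree. After changing signs of coordinates, its edges correspond to ordinary transpositions. So $W_0$ is a product over the blocks of groups $S_j$, $D_j$ or $B_j$, and $\mathbb U$ splits accordingly. The possible blocks are as follows.

- A block with group $S_j$ is a simple Jordan algebra, as in Case 3.
- A block with group $B_1$ is a Euclidean space with its norm. This is the space of real matrices with one row.
- For a block with group $D_2$ or $B_2$, let $(v_1,v_2)$ be its part of $\lambda^0$. The argument of Case 2 with $k=4$ shows that $(v_1^2+v_2^2)^2-8v_1^2v_2^2$ is an angular quartic.
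- A block with group $D_j$ or $B_j$, where $j\ge3$, is one of the spaces in Fact 2.3(iii).

In the last case, the quaternionic Hermitian $4\times4$ matrices have $D_3$-coordinates $\kappa_1+\kappa_j$ for $j=2,3,4$. Thus every block is a singular-value space, with $\sigma$ given by the absolute values of its part of $\lambda^0$. This is type (S).

**Sufficiency.** Each listed expression is a polynomial. For (S), this follows from $\det(te-y)\det(te+y)$ for a Jordan summand, from $t^4-\|y\|^2t^2+(\|y\|^4-G)/8$ for an angular summand, and from Chevalley's restriction theorem for the remaining summands.

In each family, every $x\in\mathbb E$ lies in the range of a linear map $\phi$ satisfying

$$p(se-\phi u)=\prod_{i=1}^n\big(s-l_i(u)\big)\qquad\text{for all }u.$$

The linear forms $l_i$ do not depend on $x$. Up to multiplicity, they are given below, with the single form $t$ present only if $b>0$.

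| Type | Forms $l_i$ | Reflection group | Source of $\phi$ |
|---|---|---|---|
| (J) | $v_i$ | permutations | a Jordan frame |
| (R) | $t\pm a_iv$ and $t$ | $v\mapsto\pm v$ | a line through $y$ |
| (S) | $t\pm v_i$ and $t$ | signed permutations | a Jordan frame, plane or Cartan subspace in each summand |
| (A) | $t-\operatorname{Re}(e^{2\pi \mathrm{i}j/k}z)$ and $t$ | dihedral of order $2k$ | a plane through $y$, and (4.5) |

The forms are real and have no common nonzero zero, so $p$ is hyperbolic and complete.

In each row, the group permutes the forms, and every nonzero difference of two forms vanishes on a mirror. In (A), this is where we use that $k$ is even when $b>0$. Hence the sorted vector $l(u)^\downarrow$ is invariant under the group and linear on each closed chamber.

Now let $x=\phi u$ and $\mu\in\operatorname{ran}\lambda$. Write $\mu=l(u')^\downarrow$, and use the group to move $u'$ into a closed chamber containing $u$. Then $y:=\phi u'$ satisfies $\lambda(y)=\mu$ and $\lambda(x+y)=\lambda(x)+\mu$. Thus $p$ is isometric. ∎

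### 4.3 Proof of Corollary 4.1

We bound the size of (3.3). By the preceding proof, $W$ is a symmetric group, a group of signed permutations, or a dihedral group of order at most $2n$.

The reflection relations of Kaibel and Pashkovich [KP11], which extend constructions of Goemans and of Ben-Tal and Nemirovski, represent

$$\{(\nu,\mu):\ \mu\in\mathcal K,\ \nu\in\operatorname{conv}W\mu\}$$

with $O(r\log r)$ inequalities in the first two cases and $O(\log n)$ in the third. It remains to represent each factor with size $O(\dim\mathbb E_i)$.

For factors of rank one this is standard, and for factors of Clifford type it follows from Lemma 3.2. Any fixed finite collection of s-representations contributes a bounded size per factor, by Fact 2.3(i). We are left with the lists (H) and (M).

If a factor in (M) has group $D_j$ with $j\ge5$, we are in Case 4 above, and $W$ contains the corresponding group $B_j$. We may then replace $\lambda^i$ by $|\lambda^i|^\downarrow$ and $D_j$ by $B_j$ without affecting the derivation of (3.3).

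Each remaining cone $\mathcal M_i$ is therefore described by majorization of eigenvalues or weak majorization of singular values. By [BN01, Section 4.2], each partial sum for an $N_1\times N_2$ matrix has a lift of size $O(N_1+N_2)$. Passing to real matrices changes the size by a constant factor over $\mathbb C$ and $\mathbb H$. There are at most $\min\{N_1,N_2\}$ partial sums, so the total size is $O(N_1N_2)=O(\dim\mathbb E_i)$.

Summing over the factors proves the bound for $\mathcal M$. Part (ii) follows from (1.1). The hyperbolicity cone is the convex spectral set with $\mathcal C=\{\mu:\mu_n\ge0\}$. For this choice, $\mathcal C\cap\mathcal K$ is described by at most $r+1$ inequalities, which completes the proof of (i). ∎
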